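# A short proof of the unified shrinkage bounds for minimax Stein estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $X\in\mathbb R^p$, $p\ge3$, is the projection of a vector that is spherically symmetric about $(\theta,0)\in\mathbb R^{p+k}$, $k\ge1$, and that $\theta$ is estimated under quadratic loss. Fourdrinier and Strawderman gave a range of constants $a$, increasing with $k$, for which $X+ag(X)$ dominates $X$. Their assumptions are moment conditions, a differential inequality linking $g$ to a superharmonic function, and a monotonicity condition on the means of that function. We prove their theorem with one application of the divergence theorem, to the field $(g(x),0)$ in $\mathbb R^{p+k}$, and one comparison of signs. The argument also gives an explicit lower bound on the reduction in risk.

*AMS subject classifications:* primary 62C20; secondary 62H12

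*Keywords:* Minimax estimators; Quadratic loss; Spherical symmetry; Superharmonic functions; Divergence theorem

## 1. Introduction

Let $p\ge3$, $k\ge1$ and $n=p+k$. A random vector that is spherically symmetric about $(\theta,0)\in\mathbb R^p\times\mathbb R^k$ can be represented as
$$
(X,U)=(\theta,0)+R\,(V,W), \tag{1}
$$
where $(V,W)$ is uniform on the unit sphere of $\mathbb R^n$ and independent of the radius $R\ge0$. The vector $V$ has density proportional to $(1-\|v\|^2)^{k/2-1}$ on the unit ball of $\mathbb R^p$ (see [7]). We estimate $\theta$ from $X$ under the loss $\|\delta-\theta\|^2$. Throughout, $E_0[\|X\|^2]$ and $E_0[\|X\|^{-2}]$ are taken to be finite. In particular, $R>0$ almost surely.

The main theorem of Fourdrinier and Strawderman [8, Theorem 2.1] says that, under Conditions (a)–(c) of Section 2, the estimator $\delta(X)=X+ag(X)$ dominates $X$ for $0<a<a^*$, where
$$
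a^*=\frac{p-2+k}{(p+k)(p-2)}\,\frac1{E_0[\|X\|^{-2}]}. \tag{2}
$$
This constant connects several earlier ones. Setting $k=0$ gives the constant of [2,4] for general spherically symmetric distributions. Setting $k=2$ gives that of [3] for unimodal distributions with $p\ge4$. The limit $k\to\infty$ gives those of [9,10] for normal distributions and their scale mixtures.

The only proof for general $k$ that we know is the one in [8]. It quotes a Stein-type identity with weight $\|U\|^2/k$. It removes that weight by conditioning on $U$ as well as on $R$, applying a covariance inequality and using exchangeability. A second covariance inequality then deals with $R$.

Our observation is that the weight never appears if one integrates by parts in $\mathbb R^n$, using the field $(g(x),0)$. The weighted identity, the conditioning on $U$, the first covariance inequality and the exchangeability step all become unnecessary.

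The closest earlier argument is that of Brandwein and Strawderman for $k=0$ ([4]; see also [5, Theorem 3.1]). The idea of combining the divergence theorem on a ball with superharmonicity is theirs. We use it in dimension $n$, where it handles every $k$ at once. We also replace the covariance inequality that ends both earlier proofs by the standard device of comparing at a sign change.

No result of [4] or [8] is assumed. From potential theory we use only the following textbook facts [1, Chapter 3]. A superharmonic function on $\mathbb R^p$ is locally integrable. Its mean over a sphere is at most its value at the center and is non-increasing in the radius. If it is non-negative, it is either identically zero or everywhere positive.

Section 2 contains the proof and its application to Baranchik estimators. Section 3 recovers the bounds for particular classes of densities, and Section 4 shows that (2) cannot be increased in general when $p\ge4$. Section 5 concludes. The Appendix gives the routine smoothing step needed when $g$ is only weakly differentiable.

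## 2. Minimax domination results

Write $\Delta(\theta)$ for the risk of $X+ag(X)$ minus the risk of $X$. For a non-negative function $h$ on $\mathbb R^p$, let
$$
m_\theta(r)=E[h(\theta+rV)],\qquad r>0,
$$
which is the mean of $h(X)$ given $R=r$.

**Theorem 2.1.** *In model (1), let $g:\mathbb R^p\to\mathbb R^p$ be weakly differentiable, and suppose that a function $h$ satisfies*

(a) *$\frac12\|g\|^2\le h\le-\operatorname{div}g$, the second inequality being needed only almost everywhere;*

(b) *$h$ is superharmonic;*

(c) *$r^2m_\theta(r)$ is non-decreasing in $r$, for each $\theta$.*

*Then, for all $a>0$ and all $\theta$,*
$$
\Delta(\theta)\le-2a^2\,m_\theta\big(\sqrt{na}\,\big)\Big(1-\frac a{a^*}\Big). \tag{3}
$$
*In particular, $\Delta\le0$ for $0<a\le a^*$. If $0<a<a^*$ and $g\not\equiv0$, then $\Delta(\theta)<0$ for every $\theta$.*

These are the hypotheses of [8], except that $E_\theta[\|g(X)\|^2]<\infty$ is not assumed.

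**Proof.** Fix $\theta$ and write $m=m_\theta$. Since $V$ is spherically symmetric, $m(r)$ is an average of the means of $h$ over spheres of radius $r\|V\|$ about $\theta$. By (b), $m$ is non-increasing.

The field $(x,u)\mapsto(g(x),0)$ on $\mathbb R^n$ has divergence $\operatorname{div}g(x)\le-h(x)$. Apply the divergence theorem on the ball of radius $r$ about $(\theta,0)$, using Lemma A.1 if $g$ is not smooth. After division by the area of the unit sphere, this gives
$$
r^{n-1}E[V'g(\theta+rV)]\le-\int_0^r s^{n-1}m(s)\,ds\le-\frac{r^n}{n}\,m(r). \tag{4}
$$
The integral, and hence $m(r)$, is finite because $h$ is locally integrable.

Put $\rho=\sqrt{na}$. By (a) and (4), the risk difference given $R=r$ satisfies
$$
\begin{aligned}
E\big[a^2\|g(\theta+rV)\|^2+2ar\,V'g(\theta+rV)\big]
&\le\frac{2a}{n}\,r^2m(r)\Big(\frac{\rho^2}{r^2}-1\Big)\\
&\le\frac{2a}{n}\,\rho^2m(\rho)\Big(\frac{\rho^2}{r^2}-1\Big).
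\end{aligned} \tag{5}
$$
The last step follows from (c), since the factor in parentheses is positive for $r<\rho$ and negative for $r>\rho$. Losses are non-negative and $X$ has finite risk, so we may average over $R$ to obtain
$$
\Delta(\theta)\le2a^2m(\rho)\big(na\,E[R^{-2}]-1\big).
$$

It remains to identify the constant. For any law of $R$,
$$
E_0[\|X\|^{-2}]=E[R^{-2}]\,E[\|V\|^{-2}].
$$
In the standard normal case this reads $1/(p-2)=E[\|V\|^{-2}]/(n-2)$. Hence $nE[R^{-2}]=1/a^*$ in general, and (3) follows. If $g\not\equiv0$, then $h$ is everywhere positive by (a) and (b), so $m(\rho)>0$. $\square$

The next corollary covers Corollaries 2.1 and 2.2 of [8]. The James–Stein estimator is the case $\phi\equiv1$.

**Corollary 2.1.** *In model (1), let $p\ge4$ and let $\phi:(0,\infty)\to[0,1]$ be concave and not identically zero. The Baranchik estimator $\delta_B(X)=\big(1-b\,\phi(\|X\|^2)/\|X\|^2\big)X$ has smaller risk than $X$ at every $\theta$ whenever*
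$$
0<b<2\,\frac{p-2+k}{p+k}\,\frac1{E_0[\|X\|^{-2}]}.
$$

**Proof.** Take $a=b/(2(p-2))$ and
$$
g(x)=-2(p-2)\frac{\phi(\|x\|^2)}{\|x\|^2}\,x,\qquad h(x)=2(p-2)^2\,\frac{\phi(\|x\|^2)}{\|x\|^2},
$$
with $g(0)=0$ and $h(0)=\sup_{x\ne0}h(x)$.

Every supporting line $\alpha+\beta t$ of $\phi$ is non-negative on $(0,\infty)$, so $\alpha,\beta\ge0$. Thus $\phi$ is non-decreasing, $\phi(t)/t$ is non-increasing, and $0\le t\phi'(t)\le1$ almost everywhere. The function $g$ is locally Lipschitz off the origin, with size $O(\|x\|^{-1})$ and derivatives $O(\|x\|^{-2})$, so it is weakly differentiable. Condition (a) holds because, off the origin, $\frac12\|g\|^2=\phi h$, and $-\operatorname{div}g=h+4(p-2)\phi'$ almost everywhere.

The function $h$ is continuous into $[0,\infty]$ and is largest at the origin. Elsewhere it is a constant times the minimum of the functions $\alpha\|x\|^{-2}+\beta$, which are superharmonic for $p\ge4$. This gives (b).

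For (c), write $r^2m_\theta(r)=E[q_r(V+\theta/r)]$, where $q_r(y)=r^2h(ry)$ is superharmonic in $y$ and non-decreasing in $r$. We use the symmetrization of [8, Lemma A.1]. The quantity $E[q_r(V+\eta)]$ depends on $\eta$ only through $\|\eta\|$. Averaging over the direction of $\eta$ turns it into the expected mean of $q_r$ over the sphere of radius $\|\eta\|$ about $V$. It is therefore non-increasing in $\|\eta\|$. For $r\le s$, it follows that
$$
E[q_r(V+\theta/r)]\le E[q_s(V+\theta/r)]\le E[q_s(V+\theta/s)].
$$
Theorem 2.1 now applies. $\square$

## 3. Unification of the classical minimax bounds

To apply Section 2 to a given density, one needs a value of $k$. The criterion below is Corollary 3.2 of [8], where it is noted to follow from Eaton [6]. We derive it from the familiar relation between density generators in dimensions $d$ and $d+2$ (see [7]).

**Theorem 3.1.** *Let $X$ have density $f(\|x-\theta\|^2)$ on $\mathbb R^p$, with $f$ differentiable $\ell\ge0$ times on $(0,\infty)$. Suppose that $(-1)^jf^{(j)}\ge0$ for $0\le j\le\ell$ and that $(-1)^\ell f^{(\ell)}$ is non-increasing. Then $X$ has a representation (1) with $k=2\ell+2$.*

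**Proof.** The functions $f_j=(-1/\pi)^jf^{(j)}$, $0\le j\le\ell$, are non-negative and non-increasing. Suppose that $j<\ell$ and that $f_j(\|\cdot\|^2)$ is a density on $\mathbb R^{p+2j}$. Then $f_j$ vanishes at infinity, so
$$
\int_{\mathbb R^2}f_{j+1}(t+\|u\|^2)\,du=\pi\int_t^\infty f_{j+1}(s)\,ds=f_j(t).
$$
By induction, $f(\|\cdot\|^2)$ is a marginal of the density $f_\ell(\|\cdot\|^2)$ on $\mathbb R^{p+2\ell}$. The upper level sets of this last density are centered balls, so it is a mixture of uniform laws on such balls. By the density of $V$ given after (1), each of these laws is the projection of the uniform law on a sphere in $\mathbb R^{p+2\ell+2}$. $\square$

**Corollary 3.1.** *Let $p\ge4$ and let $\phi$ be as in Corollary 2.1. Then $\delta_B(X)$ dominates $X$ in each of the following cases:*

1. *$X$ is as in Theorem 3.1 and $0<b\,E_0[\|X\|^{-2}]<2(p+2\ell)/(p+2\ell+2)$;*
2. *$X$ is a scale mixture of spherical normal distributions centered at $\theta$ and $0<b\,E_0[\|X\|^{-2}]<2$.*

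**Proof.** Apply Corollary 2.1. In the first case take $k=2\ell+2$. In the second case (1) holds for every $k$, so take $k$ sufficiently large. $\square$

## 4. Example

The usual device of letting $\|\theta\|\to\infty$ shows that, for each $p\ge4$ and $k\ge1$, the constant (2) cannot be increased in general.

Let $R$ equal a constant $r$, so that $a^*=r^2/n$. Take $g$ and $h$ as in the proof of Corollary 2.1, with $\phi\equiv1$. Both inequalities in (a) are then equalities off the origin. For $\|\theta\|>r$, the first relation in (4) is also an equality, and
$$
\Delta(\theta)=2a^2m_\theta(r)-2a\,r^{2-n}\int_0^rs^{n-1}m_\theta(s)\,ds.
$$
As $\|\theta\|\to\infty$, we have $\|\theta\|^2m_\theta(s)\to2(p-2)^2$ uniformly for $0<s\le r$. Hence
$$
\|\theta\|^2\Delta(\theta)\longrightarrow4a(p-2)^2(a-a^*),
$$
which is positive for every $a>a^*$.

## 5. Concluding remarks

The proof of Theorem 2.1 rests on the two displays (4) and (5). It also explains the dependence on $k$. The loss difference between $X+ag(X)$ and $X$ equals the loss difference between $(X+ag(X),U)$ and $(X,U)$, viewed as estimators of $(\theta,0)$. Accordingly, $a^*=1/(nE[R^{-2}])$ is exactly the Brandwein–Strawderman constant in dimension $n$. The bounds for general, unimodal and multiply monotone distributions are thus a single bound read in different dimensions, and the bound for normal mixtures is its limit.

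## Appendix

**Lemma A.1.** *Let $g$ be weakly differentiable and let $h$ satisfy (a) and (b). Then the first inequality in (4) holds for every $\theta$ and every $r>0$.*

**Proof.** Let $g_\varepsilon$ and $h_\varepsilon$ be the convolutions of $g$ and $h$ with a standard radial mollifier of radius $\varepsilon$. They are smooth and satisfy $\operatorname{div}g_\varepsilon\le-h_\varepsilon$, so the classical divergence theorem gives the inequality for this pair. Jensen's inequality, (a) and (b) give
$$
\tfrac12\|g_\varepsilon\|^2\le h_\varepsilon\le h.
$$
As $\varepsilon\to0$, we have $(g_\varepsilon,h_\varepsilon)\to(g,h)$ almost everywhere. Since $V$ has a density, this convergence holds almost surely at $\theta+sV$ for each $s>0$. Finally, $m_\theta$ is non-increasing and $h$ is locally integrable, so
$$
\frac{r^n}{n}\,m_\theta(r)\le\int_0^rs^{n-1}m_\theta(s)\,ds<\infty.
$$
Dominated convergence therefore applies to both sides of the inequality. $\square$
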